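# A Short Truthfulness Proof for a Corrected Green Certificate Auction Embedding Economic Dispatch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Green certificates raise the amount a generator may produce, so auctioning them changes the outcome of economic dispatch. Wang and Wu (e-Energy 2022) designed such an auction, and their main theorem states that it is Bayesian incentive compatible and interim individually rational. We give a short proof by induction along the merit order, under their assumptions, including positive base capacities. The statement needs two corrections. First, the payments must be those derived in their appendix, since the formula in their main text is not truthful. Second, their algorithm can fail to return an allocation, so we extend it to all bid profiles without changing any allocation it does return. The resulting auction is truthful in dominant strategies and ex post individually rational. A three-generator example refutes the accompanying claim of revenue optimality, which we prove for a different allocation rule.

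## CCS CONCEPTS

• **Theory of computation** → *Algorithmic mechanism design*.

## KEYWORDS

Green Certificate, Economic Dispatch, Merit Order, Incentive Compatibility

## 1 INTRODUCTION

Carbon capture is expensive, and selling green certificates is one way to pay for it. In the electricity sector, such a sale interacts with economic dispatch (ED). Certificates determine how much each generator may produce, and hence which generators run and at what energy price.

Wang and Wu [1] handle this interaction through *virtual demand*, a virtual valuation from which a dispatched generator's production cost is deducted. Their main result [1, Theorem 2] is that the resulting auction is truthful and individually rational. The hard step is to show that a higher bid never wins fewer certificates, even though it may move the energy price and thereby change the deductions.

We observe that one need not follow the energy price. Whether a generator runs depends only on the certificates held by the generators before it in order of cost. Once a certificate price is fixed, the allocation can therefore be computed one generator at a time, and monotonicity follows by induction.

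### 1.1 Related Works

Two lines of work bear on this paper. The first concerns auctions in carbon and power markets. Bossy *et al.* [2] study a game that couples the two markets. Goldner *et al.* [3] analyze the welfare of carbon auctions. Heymann and Jofré [4] use a monotone fixed-point operator in optimal auctions for networked markets. The closest work is [1], whose Appendices A and B contain the only earlier argument we know for its main theorem. That argument differentiates the optimality conditions at a fixed energy price, and then treats five further cases in which the price changes.

The second line is optimal auction theory. Virtual values and the payment identity are due to Myerson [5]. Maskin and Riley [6, 7] extend them to downward-sloping demand. Bulow and Roberts [8] interpret the optimal allocation as equalizing marginal revenues. Mookherjee and Reichelstein [9] study dominant-strategy implementation of monotone rules.

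Our payment step is the standard one from this literature. Our Lemma 1 is a form of the Maskin–Riley regularity properties used in [1, Eqs. (39)–(41)]. Splitting on the direction of the certificate price also appears in [1]. Section 5 uses only standard envelope [10] and increasing-differences [11] arguments. The new ingredient is the recursion along the merit order.

### 1.2 Our Contributions

Read literally, [1, Theorem 2] is false, because the payment in [1, Eq. (16)] is not truthful. The statement that [1, Appendix B] sets out to prove uses the payment in [1, Eq. (35)] and takes for granted that the algorithm always returns. We prove that statement and remove the need for this premise.

1. *Merit-Order Sweep*: Under the assumptions of [1], we give an allocation rule that is defined at every bid profile and agrees with the rule of [1] wherever that rule is defined.
2. *Short Proof*: Two one-line inductions prove monotonicity. They involve no derivatives of the allocation and no cases for the energy price. Truthfulness and individual rationality follow for every profile of rival bids.
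3. *Limits of the Statement*: Examples show that both corrections are needed and that the original allocation is not revenue-optimal.

Section 2 recalls the model, and Section 3 presents the auction and the main theorem. Sections 4 and 5 treat capacity constraints and revenue. Section 6 gives the examples, and Section 7 concludes. The proof of the main theorem consists of Section 3 and Appendices A and B.

## 2 AUCTION FORMULATION

A system operator sells $Q>0$ divisible certificates to $N$ generators and must serve a demand $d>0$. Generator $i$ has a public marginal cost $\alpha_i\ge 0$ and a public base capacity $B_i>0$. Positivity of $B_i$ is implicit in [1], where the proof of Theorem 1 uses that $\sum_{i\le K}B_i$ increases strictly in $K$. We number the generators in *merit order*, $\alpha_1\le\dots\le\alpha_N$.

The private types $v_i$ are independent, with distribution functions $F_i$ and positive densities $f_i$ on $[\underline v_i,\overline v_i]$. Write $h_i=(1-F_i)/f_i$. A generator of type $v$ values $q\in[0,Q]$ certificates at

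$$\Psi(q,v)=\int_0^q r(x,v)\,dx .$$

The assumptions are those of [1]. Subscripts $x$ and $v$ denote partial derivatives.

- **A1**: $J_i(v)=v-h_i(v)$ is non-decreasing.
- **A2**: $r$ is positive and $C^2$. It decreases strictly in $x$ and increases strictly in $v$.
- **A3**: $\partial_v(-x\,r_x/r)\le 0$.
- **A4**: $r_{vv}\le 0$.
- **A5**: $d\le\sum_i B_i+Q$.

Given an allocation $q$, ED solves

$$\text{(P1)}\qquad \min\ \sum_i\alpha_i g_i\quad\text{s.t.}\quad \sum_i g_i=d,\quad 0\le g_i\le B_i+q_i .$$

Filling the demand in merit order solves (P1). Generator $k$ then runs exactly when its *residual demand*

$$D_k(q)=d-\sum_{j<k}(B_j+q_j)$$

is positive.

Let $V_i$ be the change in generator $i$'s ED profit caused by the auction, and let $p_i$ be its payment. Its utility is

$$U_i=\Psi(q_i,v_i)-p_i+V_i. \tag{1}$$

**Remark:** We do not need the formula for $V_i$ in [1, Eq. (8)]. We use only that $V_i$ is a bounded Borel function of the bids and does not otherwise depend on the true types.

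## 3 TRUTHFUL AUCTION DESIGN

Define the marginal virtual value, and the quantity demanded at a price $y\ge0$, by

$$m_i(x,v)=r(x,v)-h_i(v)\,r_v(x,v),\qquad X_i(v,y)=\big|\{x\in[0,Q]:m_i(x,v)>y\}\big|,$$

where $|\cdot|$ denotes length.

**Lemma 1** Under A1–A4:

(a) $m_i$ is non-decreasing in $v$.

(b) If $x<x'$ and $m_i(x',v)>0$, then $m_i(x,v)>m_i(x',v)$.

(c) $X_i$ is non-decreasing in $v$. In $y$, it is continuous, non-increasing, and eventually zero.

The proof is in Appendix A. By (b), $X_i(v,y)$ is the quantity at which $m_i$ falls to $y$, truncated to $[0,Q]$. The rare item assumption of [1] thus reads:

- **A6**: $\sum_i X_i(v_i,\alpha_i)\ge Q$ at every profile.

We now recall the allocation rule of [1, Algorithm 1], which we call the *price scan*. For each candidate energy price $\lambda\in\{\alpha_1,\dots,\alpha_N\}$, it sets the deductions $a_i=\alpha_i\mathbf I(\alpha_i<\lambda)$ and maximizes the total virtual demand:

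$$\text{(P2)}\qquad \max\ \sum_i\int_0^{q_i}\big(m_i(x,v_i)-a_i\big)\,dx\quad\text{s.t.}\quad q\ge0,\quad \sum_i q_i\le Q .$$

It returns the solution if the demand is met exactly. In [1, Eq. (7) and footnote 1], generators cheaper than $\lambda$ run at capacity and the others are idle, so this test is

$$\sum_{j:\,\alpha_j<\lambda}(B_j+q_j)=d. \tag{2}$$

Contrary to [1, Theorem 1], every $\lambda$ may fail the test (Section 6.2). To extend the rule, fix $0<\eta\le\min_iB_i$ and let

$$\theta(D)=\min\{1,\max\{0,D/\eta\}\}.$$

We give generator $k$ the deduction $\alpha_k\theta(D_k)$. Idle generators have no deduction. Running generators have the full deduction, except possibly the last one.

---

**Algorithm 1** Merit-Order Sweep

**Input:** The bids $v_1,\dots,v_N$.
**Output:** The allocation $q$ and the payments $p$.

1. For a certificate price $\mu\ge0$, compute in the order $k=1,\dots,N$

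$$q_k=X_k\big(v_k,\ \mu+\alpha_k\theta(D_k(q))\big). \tag{3}$$

2. Use the least $\mu\ge 0$ for which $\sum_kq_k\le Q$, and call the resulting allocation $q(v)$.
3. Run ED and charge

$$p_i=\Psi(q_i(v),v_i)-\int_{\underline v_i}^{v_i}\Psi_v\big(q_i(z,v_{-i}),z\big)\,dz+V_i. \tag{4}$$

---

Averaging (4) over $v_{-i}$ gives the payment in [1, Eq. (35)], with zero surplus for the lowest type.

More certificates for earlier generators mean a smaller $D_k$, and so a weakly smaller deduction for $k$. Lemma 1(c) therefore gives the property on which the proof rests:

> **(M)** The right side of (3) depends only on $v_k$, $\mu$, and $q_1,\dots,q_{k-1}$. It is non-increasing in $\mu$ and non-decreasing in the other arguments.

**Theorem 1** Under A1–A6, Algorithm 1 defines a Borel allocation rule with $\sum_kq_k=Q$ at every profile, and (P1) is feasible. Whenever the price scan returns an allocation, Algorithm 1 returns the same one.

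*Proof:* By induction, each $q_k$ in (3) is continuous and non-increasing in $\mu$, and Borel in $(v,\mu)$. The total is at least $Q$ at $\mu=0$ by A6, and it is zero for large $\mu$. Hence the price in Step 2 exists and gives total $Q$, so (P1) is feasible by A5. This price is Borel in $v$, since it is at most $t$ exactly when the total at $t$ is at most $Q$. Because every coordinate is monotone in $\mu$, all prices with total $Q$ give the same allocation.

Now let the scan return $q$. The constraints of (P2) are linear, so there is a multiplier $\mu\ge0$ with $\mu(Q-\sum_kq_k)=0$ and

$$m_k(q_k,v_k)\le\mu+a_k,\quad\text{with equality if }q_k>0 .$$

Lemma 1(b) gives $q_k\ge X_k(v_k,\mu+a_k)$, with equality if $\mu>0$. If $\mu=0$, then A6 gives

$$Q\ge\sum_kq_k\ge\sum_kX_k(v_k,a_k)\ge Q.$$

In both cases, $q_k=X_k(v_k,\mu+a_k)$ for all $k$, and $\sum_kq_k=Q$.

By (2), $D_k(q)\ge B_k\ge\eta$ if $\alpha_k<\lambda$, and $D_k(q)\le0$ otherwise. Thus $a_k=\alpha_k\theta(D_k(q))$, and $q$ satisfies (3) with total $Q$. ■

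Let $\Pi_i(b,v_i)$ be the expected utility of type $v_i$ when it bids $b$ and the others bid truthfully.

**Definition 1** An auction is *Bayesian incentive compatible* (BIC) if $\Pi_i(v_i,v_i)\ge\Pi_i(b,v_i)$ for all $i,v_i,b$. It is *dominant-strategy incentive compatible* (DSIC) if the corresponding inequality holds for every fixed profile of rival bids.

**Definition 2** An auction is *interim individually rational* (Interim IR) if $\Pi_i(v_i,v_i)\ge0$ for all $i,v_i$. It is *ex post IR* if truthful bidding gives non-negative utility for every fixed profile of rival bids.

**Theorem 2** Under A1–A6, Algorithm 1 is DSIC and ex post IR, and hence BIC and Interim IR. In particular, the price scan with the payments of [1, Eq. (35)] is BIC and Interim IR on every instance where it returns at all profiles.

The theorem follows from the next statement, which corresponds to [1, Proposition 1]. Both are proved in Appendix B.

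**Proposition 1** Under A1–A6, the allocation $q_i(v_i,v_{-i})$ of Algorithm 1 is non-decreasing in $v_i$.

**Remark:** Suppose a generator raises its bid. If the certificate price does not rise, nobody loses certificates. If the price rises and the bidder loses certificates, nobody gains any. The second situation is impossible, because the total is fixed.

## 4 CAPACITY CONSTRAINTS

In [1, Section 4], physical capacities $G_i\ge B_i$ add the constraints $q_i\le c_i:=G_i-B_i$ to (P2). Call the resulting problem (P3). The *capped sweep* is Algorithm 1 with $\min\{X_k,c_k\}$ in place of $X_k$. Since A5 no longer ensures that ED is feasible, we assume here that $V_i$ is defined at every profile.

**Theorem 3** Under A1–A4, the capped sweep is monotone, DSIC, and ex post IR. It agrees with the price scan for (P3) whenever the scan returns, provided that ties in (P3) are resolved by selling as little as possible.

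The proof is in Appendix C.

## 5 REVENUE MAXIMIZATION

Wang and Wu also describe their auction as optimal. They use two objectives, both of the form

$$\mathbf E\Big[\sum_i(p_i-V_i)-C(q)\Big]. \tag{5}$$

In [1, Eq. (9)], $C=0$. In [1, Eq. (38)], $C$ sums $\alpha_kq_k$ over the dispatched generators, that is, $C(q)=\sum_k\alpha_kq_k\mathbf I(D_k(q)>0)$. Both functions are bounded and lower semicontinuous.

The price scan can be suboptimal for both objectives (Section 6.1), and hence so can Algorithm 1. The classical construction gives an optimal auction. Let

$$\mathcal Q=\Big\{q\ge0:\ d-\sum_iB_i\le\sum_iq_i\le Q\Big\}$$

be the set of allocations for which ED is feasible.

**Theorem 4** Assume A1–A5, and let $C$ be bounded and lower semicontinuous. Let $q^*(v)$ be the lexicographically largest maximizer over $\mathcal Q$ of

$$S(q,v)=\sum_i\int_0^{q_i}m_i(x,v_i)\,dx-C(q).$$

With payments (4), this rule is DSIC and ex post IR. It maximizes (5) among all BIC and Interim IR auctions with allocations in $\mathcal Q$.

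The proof is in Appendix D.

## 6 NUMERICAL EXAMPLES

Both examples have $N=3$, $Q=30$, $r(x,v)=v-x$, and uniformly distributed types. Thus

$$\Psi(q,v)=vq-q^2/2,\qquad J_i=2v_i-\overline v_i,\qquad m_i=J_i-x.$$

All types exceed $Q$, and every $J_i-\alpha_i$ exceeds $Q$. Assumptions A1–A6 are then immediate for the data below.

### 6.1 Payments and Optimality

Take $\alpha=(40,45,50)$, $B=(2,2,2)$, $d=4$, and all types in $[99,100]$. We have $m_3\ge68$ on $[0,30]$, while $m_i-\alpha_i\le60$ for $i=1,2$. Generator 3 never has a deduction, so a generator with a deduction receives nothing.

At $\lambda=40,45,50$, the left side of (2) is therefore $0,2,4$. At every profile the scan returns $\lambda=50$ and $q=(0,0,30)$.

*The main-text payment is not truthful.* The rule in [1, Eq. (16)] is $p_i=\Psi-h_i\Psi_v+V_i$, evaluated at the bid. If generator 3 bids $b$, then $p_3-V_3=30(2b-100)-450$. Its allocation does not depend on $b$, so every type above $99$ gains by bidding $99$.

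*The allocation is not optimal.* With this constant allocation, BIC forces the interim expectation of $p_i-V_i$ to be constant, and Interim IR bounds it by $\Psi(q_i,99)$. Both objectives are thus at most $\Psi(30,99)=2520$.

Instead, always allocate $(2,14,14)$ and charge $p_i=\Psi(q_i,99)+V_i$. This auction is DSIC and ex post IR, and generator 1 alone meets the demand exactly. The two objectives equal $2772$ and $2772-80=2692$.

### 6.2 The Stopping Test

Take $\alpha=(3,6,9)$, $B=(20,20,20)$, $v_1\in[103,106]$, and $v_2,v_3\in[100-\varepsilon,100]$ for small $\varepsilon>0$. Write $J_1=103+3t$ with $t\in[-1,1]$. Up to errors that are uniformly $O(\varepsilon)$, we obtain:

| $\lambda$ | Solution of (P2) | Left side of (2) |
|---|---|---|
| 3 | $(12+2t,\ 9-t,\ 9-t)$ | $0$ |
| 6 | $(10+2t,\ 10-t,\ 10-t)$ | $30+2t$ |
| 9 | $(12+2t,\ 6-t,\ 12-t)$ | $58+t$ |

*The scan can fail.* For $d=30$ and each $(v_2,v_3)$, test (2) holds at only one value of $t$. With probability one, the scan returns nothing.

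*Two natural relaxations are not truthful.* One could accept the lowest $\lambda$ for which the left side of (2) is at least $d$; for this rule take $d=30$. Alternatively, one could accept the lowest $\lambda$ that is a multiplier of the balance constraint in (P1); for this rule take $d=60$.

Both rules select $\lambda=9$ at $t=-1/4$ and $\lambda=6$ at $t=1/4$. Generator 1's allocation therefore falls from $11.5+O(\varepsilon)$ to $10.5+O(\varepsilon)$ as its bid rises. However, adding the BIC inequalities for two types $v<w$ gives

$$(w-v)\,\mathbf E\big[q_1(w,v_{-1})-q_1(v,v_{-1})\big]\ge0.$$

No payments make either relaxation BIC.

## 7 CONCLUSION

Dispatch has a triangular structure: whether a generator runs depends only on those before it in the merit order. Under A1–A6, this reduces the truthfulness of the corrected auction to an induction and the standard payment identity. Revenue optimality requires a different allocation rule. We have not addressed the sample complexity bound of [1] or its extension to congested networks, where a single merit order is no longer available.

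## A PROOF FOR LEMMA 1

(a) Fix $x$ and let $v<w$. Concavity gives $r(x,w)-r(x,v)\ge(w-v)\,r_v(x,w)$ and $r_v(x,v)\ge r_v(x,w)$. Since $h_i\ge0$ and $r_v\ge0$,

$$m_i(x,w)-m_i(x,v)\ge r_v(x,w)\big(J_i(w)-J_i(v)\big)\ge0 .$$

(b) A3 says that $\partial_x\partial_v\log r\ge0$ for $x>0$, so $r_v/r$ is non-decreasing in $x$. Write $m_i=r\cdot(1-h_ir_v/r)$. The first factor is positive and strictly decreasing in $x$. The second is non-increasing and is positive at $x'$. The claim follows.

(c) Monotonicity follows from (a) and the definition, and $X_i=0$ for $y\ge r(0,v)$. The map $y\mapsto|\{m_i>y\}|$ is right-continuous. Its jump at $y>0$ has size $|\{m_i=y\}|$, and this set has at most one point by (b). ■

## B PROOF FOR THEOREM 2

**Monotonicity (Proposition 1).** Let generator $i$ raise its bid, and let the outcome of Algorithm 1 change from $(q,\mu)$ to $(q',\mu')$. Suppose that $q_i'<q_i$.

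If $\mu'\le\mu$, then (M) and induction on $k$ give $q_k'\ge q_k$ for every $k$. This is a contradiction at $k=i$.

If $\mu'>\mu$, then induction gives $q_k'\le q_k$ for every $k$. For $k=i$ this is our supposition. For $k\ne i$ it follows from (M), because $v_k$ is unchanged. Hence $\sum_kq'_k<\sum_kq_k\le Q$, contradicting $\sum_kq_k'=Q$.

**Payments.** Fix the rival bids and write $q(z)=q_i(z,v_{-i})$. Substituting (4) into (1) cancels $V_i$, so type $v$ bidding $b$ obtains

$$u(b,v)=\Psi(q(b),v)-\Psi(q(b),b)+\int_{\underline v_i}^{b}\Psi_v(q(z),z)\,dz .$$

Since $r_v\ge0$, the function $\Psi_v$ is non-negative and non-decreasing in the quantity. Thus $u(v,v)\ge0$, and

$$u(v,v)-u(b,v)=\int_b^v\big[\Psi_v(q(z),z)-\Psi_v(q(b),z)\big]\,dz\ge0 .$$

Indeed, by monotonicity the integrand is non-negative for $z>b$ and non-positive for $z<b$. This proves ex post IR and DSIC, and averaging over $v_{-i}$ gives Interim IR and BIC.

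The claim about the price scan follows from Theorem 1, since BIC and Interim IR depend on the payments only through their interim expectations. ■

## C PROOF FOR THEOREM 3

Capping preserves (M) and continuity. As in Theorem 1, Step 2 therefore defines a Borel rule. Its total is at most $Q$, and equals $Q$ whenever $\mu>0$. Appendix B uses $\sum_kq_k'=Q$ only when $\mu'>\mu\ge0$, so it applies unchanged.

For agreement, let the scan return a solution $q$ of (P3) with least total. Let $\mu\ge0$ be the multiplier of $\sum_kq_k\le Q$, and put $y_k=\mu+a_k$. Then $m_k(q_k,v_k)\le y_k$ if $q_k<c_k$, and $m_k(q_k,v_k)\ge y_k$ if $q_k>0$. Lemma 1(b) gives

$$q_k\ge\min\{X_k(v_k,y_k),c_k\},$$

with equality if $y_k>0$. If $y_k=0$, any excess units have $m_k\le0$ and can be removed without lowering the objective. Equality then follows from the tie rule.

As in Theorem 1, test (2) gives $a_k=\alpha_k\theta(D_k(q))$. So $q$ is the capped sweep at price $\mu$. Either $\mu=0$, which is then the price chosen in Step 2, or the total is $Q$. In the latter case, monotonicity in $\mu$ shows that Step 2 gives the same allocation. ■

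## D PROOF FOR THEOREM 4

The function $S(\cdot,v)$ is upper semicontinuous on the non-empty compact set $\mathcal Q$, so its maximizers form a non-empty compact set. This set has closed graph in the parameters $(v_i,h_i(v_i))_i$. Its lexicographic maximum is therefore a Borel function of $v$.

**Truthfulness.** Let $v'$ be obtained from $v$ by raising $v_i$, and put $q=q^*(v)$ and $q'=q^*(v')$. If $q_i'<q_i$, Lemma 1(a) gives

$$\big[S(q,v)-S(q',v)\big]+\big[S(q',v')-S(q,v')\big]=\int_{q_i'}^{q_i}\big[m_i(x,v_i)-m_i(x,v_i')\big]\,dx\le0 .$$

Both brackets are non-negative, so both vanish. Then $q$ and $q'$ are maximizers at both profiles, and the tie rule forces $q=q'$, a contradiction. Hence $q^*$ is monotone, and the payment step of Appendix B applies.

**Optimality.** Take any BIC and Interim IR auction, and put $u_i(z)=\Pi_i(z,z)=\max_b\Pi_i(b,z)$. Since $\Psi_v$ is bounded, $u_i$ is Lipschitz. The function $u_i-\Pi_i(z,\cdot)$ has a minimum at $z$, so for almost every $z$,

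$$u_i'(z)=\mathbf E_{v_{-i}}\Psi_v\big(q_i(z,v_{-i}),z\big).$$

Fubini's theorem gives

$$\mathbf E\,u_i(v_i)=u_i(\underline v_i)+\mathbf E\big[h_i(v_i)\Psi_v(q_i,v_i)\big].$$

Since $p_i-V_i=\Psi-U_i$, objective (5) equals

$$\mathbf E\,S(q(v),v)-\sum_iu_i(\underline v_i).$$

By Interim IR, this is at most $\mathbf E\,S(q^*(v),v)$. The rule $q^*$ with payments (4) has $u_i(\underline v_i)=0$ for all $i$, so it attains the bound. ■
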